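# An Elementary Analysis of Expectation Maximization for Average Reward Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite state controllers for decentralized partially observable Markov decision processes (Dec-POMDPs) are often optimized by expectation maximization (EM). Pajarinen and Peltonen showed that, under average reward, the EM action update changes nothing in finite aperiodic problems, provided that the controllers are fully stochastic and every closed irreducible state set can yield reward. We give a short proof using one variance bound and one counting bound, with no limiting distribution or mixing estimate. The proof also covers periodic problems, and it needs reward in only one reachable closed irreducible set.

**Keywords:** Dec-POMDP, average reward, expectation maximization, finite state controller.

## 1 Introduction

Teams of robots or wireless devices must often act for a very long time on private, noisy observations. A decentralized partially observable Markov decision process (Dec-POMDP) with the *average reward* objective models such a task. For discounted reward, a standard planning approach gives each agent a finite state controller (FSC) and improves the controllers by expectation maximization (EM) [3].

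Pajarinen and Peltonen [6] found that this approach fails for average reward. Their Theorem 1 concerns finite aperiodic Dec-POMDPs, both unichain and multichain. It states that the EM action update returns the old action probabilities whenever the FSCs are fully stochastic and each closed irreducible state set contains a state with non-zero reward probability.

We give a simpler proof. The update is a reward-weighted frequency of actions, and these actions are drawn from the old policy. Over $n$ time steps, the number of times an action is taken deviates by only about $\sqrt n$ from the share that the old policy prescribes. Weighting by a reward in $[0,1]$ cannot enlarge this deviation, *however the reward depends on the actions*. The weighted counts themselves are of order $n$, so the deviation vanishes on normalization.

This argument proves the full theorem of [6] without using aperiodicity. It also covers a case that [6] leaves open, in which some closed irreducible sets have no reward, as long as one with reward is reachable.

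## 2 Related Work

We discuss EM planning, the earlier proof, and the sources of our tools.

For *EM planning*, Dayan and Hinton [2] interpreted reward-weighted updates as EM. Toussaint and Storkey [10] developed the approach for Markov decision processes (MDPs), and Kumar and Zilberstein [3] for discounted Dec-POMDPs. Poupart et al. [7] analyze the local optima of EM for single agent controllers. Tottori and Kobayashi [9] speed up the discounted E-step.

For the *average reward theorem*, the only earlier proof we know is that of [6]. It takes exponential convergence to a limiting distribution from [4, Theorem 4.9] and extends it to reducible chains. It then compares the update with an auxiliary expression that has its own normalizer, using three inequalities, one of which is detailed in a supplement. Unichains, multichains, and the immediate reward term each need their own argument. Our proof uses none of these steps. We keep one idea from [6], that the normalizer grows like the product of the two horizons, and prove it by direct counting.

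Our *tools* are classical. That a centered action indicator has conditional mean zero is the identity behind reward baselines in policy gradient methods [11]. Sums of such martingale differences are standard in the statistics of Markov chains [1]; see Su et al. [8] for transition counts in controlled chains. In a related spirit, Levy et al. [5] bound how conditioning on a future state changes action distributions in finite-horizon MDPs. Our contribution is to notice that the classical variance bound replaces the whole convergence analysis of [6].

## 3 Dec-POMDP

A Dec-POMDP has $N$ agents and finite sets of world states, actions, and observations. When the agents take the joint action $\boldsymbol a=(a_1,\dots,a_N)$ in world state $s$, they receive the reward $R(s,\boldsymbol a)$. The next world state is drawn from $P(s'|s,\boldsymbol a)$ and the joint observation from $P(\boldsymbol o|s',\boldsymbol a)$.

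Agent $i$ follows an FSC with finitely many states $q_i$. It draws its action from $P^{(i)}(a_i|q_i)$ and, after observing $o_i$, draws its next FSC state from $P^{(i)}(q_i'|q_i,o_i)$. All draws use fresh randomness. The policy is *fully stochastic* if all action and FSC transition probabilities are positive.

### 3.1 Average Reward Dec-POMDP

The objective is the long-run average of the expected rewards $E[R(s_t,\boldsymbol a_t)]$. For fixed FSCs, the joint state $x_t=(s_t,q_{1,t},\dots,q_{N,t})$ is a finite Markov chain with transition probabilities $P(x'|x)$. We allow any initial distribution $P_0$.

A nonempty set $K$ of joint states is *closed* if the chain cannot leave it, and *irreducible* if each of its states can be reached from every other. It is *reachable* if $\Pr(x_t\in K)>0$ for some $t$.

At least one closed irreducible set is always reachable. Indeed, among the reachable states choose one from which the fewest states can be reached. The states that can be reached from it form such a set.

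## 4 Expectation-Maximization Planning

We recall the update derived in [6]. A nonconstant reward function is scaled to the reward probability
$$\hat R_{s\boldsymbol a}=\frac{R(s,\boldsymbol a)-R_{\min}}{R_{\max}-R_{\min}}\in[0,1].$$
We write $\hat R_t=\hat R_{s_t\boldsymbol a_t}$. All probabilities and expectations refer to the current policy.

**E-step.** The alpha and beta messages are
$$\alpha_0=P_0,\qquad \alpha_{t+1}(x')=\sum_x P(x'|x)\,\alpha_t(x),$$
$$\beta_0(x)=\sum_{\boldsymbol a}\hat R_{s\boldsymbol a}\prod_j P^{(j)}(a_j|q_j),\qquad \beta_{\tau+1}(x)=\sum_{x'}P(x'|x)\,\beta_\tau(x').$$
Thus $\alpha_t(x)=\Pr(x_t=x)$, and $\beta_\tau(x)$ is the expected scaled reward $\tau$ steps after state $x$. We call $x$ *rewarding* if $\beta_0(x)>0$. For a fully stochastic policy, this means that $\hat R_{s\boldsymbol a}>0$ for some $\boldsymbol a$.

**M-step.** Fix an agent $i$ and one of its FSC states $q$. Let $\hat R(x,a)$ be the expected scaled reward, and $P(x'|x,a)$ the transition probability, when agent $i$ takes action $a$ in state $x$ and all other draws follow the policy. For horizons $T_\alpha,T_\beta\ge1$, define
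$$U_a=P^{(i)}(a|q)\sum_{x:\,q_i=q}\ \sum_{t=0}^{T_\alpha-1}\alpha_t(x)\Big[\hat R(x,a)+\sum_{x'}P(x'|x,a)\sum_{\tau=0}^{T_\beta-1}\beta_\tau(x')\Big].\tag{1}$$
The **action probability update**, equation (8) of [6], is
$$\acute P^{(i)}(a|q)=\lim_{T_\alpha,T_\beta\to\infty}\frac{U_a}{C},\qquad C=\sum_a U_a.\tag{2}$$

In (1), the factor $P^{(i)}(a|q)\alpha_t(x)$ is the probability that $x_t=x$ and $a_{i,t}=a$. The bracket is the expected scaled reward summed over times $t,\dots,t+T_\beta$, given this event. Hence
$$U_a=\sum_{t=0}^{T_\alpha-1}\sum_{T=t}^{t+T_\beta}E\big[\mathbf 1\{q_{i,t}=q,\ a_{i,t}=a\}\,\hat R_T\big],\qquad C=\sum_{t=0}^{T_\alpha-1}\sum_{T=t}^{t+T_\beta}E\big[\mathbf 1\{q_{i,t}=q\}\,\hat R_T\big].\tag{3}$$

### 4.1 Analysis: Why the Action Update Is Stuck

Besides a fully stochastic policy, we need one condition:

> **(R)** Some reachable closed irreducible set $K$ contains a rewarding state.

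In [6], *every* closed irreducible set is assumed to contain a rewarding state. One of these sets is reachable, so that assumption implies (R). Theorem 1 below therefore contains Theorem 1 of [6].

**Preliminary.** Let $k=|K|$, and let $f\ge0$ be a function on joint states that is positive somewhere in $K$. From any state of $K$, a path of fewer than $k$ steps leads to a state where $f>0$. So the expected sum of $f$ over $k$ consecutive time steps is positive from every starting state in $K$. Let $\varepsilon_f>0$ be its minimum over these states. Since the chain never leaves $K$, cutting $n$ time steps into blocks of length $k$ gives
$$E\big[f(x_t)+\dots+f(x_{t+n-1})\ \big|\ x_t=x\big]\ \ge\ \varepsilon_f\lfloor n/k\rfloor\qquad\text{for all }x\in K.\tag{4}$$

**Theorem 1.** *In a finite Dec-POMDP with a fully stochastic FSC policy satisfying (R), the EM action update (2) leaves every action probability unchanged. More precisely, with $m=\min(T_\alpha,T_\beta)$,*
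$$U_a/C=P^{(i)}(a|q)+O(1/\sqrt m)\qquad\text{as }m\to\infty,$$
*where the implied constant depends only on the problem, the policy, and $P_0$.*

*Proof.* Write $p=P^{(i)}(a|q)$. We bound $|U_a-pC|$ from above and $C$ from below.

*Step 1: the deviation is small.* Let
$$\xi_t=\mathbf 1\{q_{i,t}=q\}\,\big(\mathbf 1\{a_{i,t}=a\}-p\big).$$
In FSC state $q$, the agent takes action $a$ with probability $p$ whatever happened earlier. So $\xi_t$ has mean zero given the history up to $x_t$. This history determines $\xi_u$ for $u<t$, and therefore $E[\xi_u\xi_t]=0$. Since $|\xi_t|\le1$, every finite set $I$ of times satisfies
$$E\Big|\sum_{t\in I}\xi_t\Big|\le\Big(E\Big[\Big(\sum_{t\in I}\xi_t\Big)^2\Big]\Big)^{1/2}=\Big(\sum_{t\in I}E[\xi_t^2]\Big)^{1/2}\le\sqrt{|I|}.\tag{5}$$

Group the terms of (3) by the reward time $T$. There are $T_\alpha+T_\beta$ values of $T$, and each is paired with a set $I_T$ of at most $m+1$ times $t$. Since $0\le\hat R_T\le1$, (5) gives
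$$|U_a-pC|=\Big|\sum_T E\Big[\hat R_T\sum_{t\in I_T}\xi_t\Big]\Big|\le(T_\alpha+T_\beta)\sqrt{m+1}.\tag{6}$$

*Step 2: the normalizer is large.* Choose $t_0$ with $\eta=\Pr(x_{t_0}\in K)>0$, and let $\delta>0$ be the smallest FSC transition probability. The set $K$ is closed, and each FSC transition of agent $i$ leads to $q$ with probability at least $\delta$. Hence $\Pr(x_t\in K,\ q_{i,t}=q)\ge\eta\delta$ for every $t>t_0$.

Keep only these events in (3), and apply (4) with $f=\beta_0$. For $m\ge\max(2t_0+2,k)$, this gives
$$C\ \ge\ (T_\alpha-t_0-1)\,\eta\delta\cdot\varepsilon_{\beta_0}\lfloor T_\beta/k\rfloor\ \ge\ c\,T_\alpha T_\beta,\qquad c=\frac{\eta\delta\varepsilon_{\beta_0}}{4k}>0.\tag{7}$$

Dividing (6) by (7) yields
$$\Big|\frac{U_a}{C}-p\Big|\le\frac{\sqrt{m+1}}{c}\Big(\frac1{T_\alpha}+\frac1{T_\beta}\Big)\le\frac{2\sqrt{m+1}}{c\,m}\le\frac{3}{c\sqrt m}.\qquad\square$$

The bound depends only on the smaller horizon, so the two horizons may grow at any relative speed. Taking $N=1$ gives the result for single agent problems.

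### 4.2 Other Forms of the Update

The proof of the main theorem is complete. The same two steps also apply to two related updates.

**A single horizon.** Before the alpha and beta sums are separated in [6], the sums in (3) run over $0\le t\le T<T_M$ for one horizon $T_M$. Under the assumptions of Theorem 1, this update is stuck as well.

By (5), its deviation is at most $\sum_{T<T_M}\sqrt{T+1}\le T_M^{3/2}$. Its normalizer contains every term of $C$ for $T_\alpha=T_\beta=\lfloor T_M/2\rfloor$, so by (7) it is at least $c\lfloor T_M/2\rfloor^2$ for large $T_M$. The ratio tends to zero. The conclusion therefore does not depend on the separation of the sums.

**FSC transitions.** Fix also an observation $o$ of agent $i$. The counterpart of (2) and (3) for FSC transitions is
$$\acute P^{(i)}(q'|q,o)=\lim_{T_\alpha,T_\beta\to\infty}\frac{V_{q'}}{\sum_{q''}V_{q''}},\qquad V_{q'}=\sum_{t=0}^{T_\alpha-1}\sum_{T=t+1}^{t+T_\beta}E\big[Z_t\,\mathbf 1\{q_{i,t+1}=q'\}\,\hat R_T\big],\tag{8}$$
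where $Z_t=\mathbf 1\{q_{i,t}=q,\ o_{i,t+1}=o\}$. Outside their theorem, and without giving the proof, Pajarinen and Peltonen remark that the transition update is also stuck. We prove this under an additional condition, which Section 5 shows cannot simply be dropped.

**Proposition 1.** *Under the assumptions of Theorem 1, suppose that $K$ contains a state with $q_i=q$ from which agent $i$ next observes $o$ with positive probability. Then $\acute P^{(i)}(q'|q,o)=P^{(i)}(q'|q,o)$ for all $q'$.*

*Proof.* In Step 1, use $\xi_t=Z_t\big(\mathbf 1\{q_{i,t+1}=q'\}-P^{(i)}(q'|q,o)\big)$. It has mean zero given everything drawn before this FSC transition. So the bound (6) holds for $|V_{q'}-P^{(i)}(q'|q,o)\sum_{q''}V_{q''}|$.

In Step 2, apply (4) to $f(x)=E[Z_t\,|\,x_t=x]$. The expected number of times $t<T_\alpha$ with $x_t\in K$ and $Z_t=1$ is then at least $\eta\varepsilon_f\lfloor(T_\alpha-t_0)/k\rfloor$. At each such time $x_{t+1}\in K$, so the next $T_\beta$ steps yield expected scaled reward at least $\varepsilon_{\beta_0}\lfloor T_\beta/k\rfloor$. For large $m$, the normalizer is again at least a positive constant times $T_\alpha T_\beta$, and we divide as before. $\square$

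## 5 Examples

Two single agent problems illustrate the conditions. Both are aperiodic and have fully stochastic policies.

**Transient reward.** The agent has one FSC state and two equally likely actions. The world moves from its start state to an absorbing state in one step. The first action earns reward 1 in the start state, and all other rewards are 0, so (R) fails.

For all horizons, $U_1=1/2$ and $U_2=0$. The update raises the probability of the first action from $1/2$ to $1$. Thus (R) cannot be removed from Theorem 1.

**A signal seen once.** The world moves from its start state to a junction. There, the actions *left* and *right* lead to absorbing states with rewards $1$ and $1/2$ per step, respectively. All other rewards are 0. The agent observes *signal* on entering the junction and *blank* otherwise.

The FSC has two states and starts in state 1. All its transition probabilities are $1/2$, and it chooses *left* with probability $3/4$ in state 1 and $1/4$ in state 2. Both closed irreducible sets contain rewarding states.

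For $q=1$ and $o=\textit{signal}$, only $t=0$ contributes to (8). For $T_\beta\ge2$,
$$V_1=\tfrac12\cdot\tfrac78\,(T_\beta-1),\qquad V_2=\tfrac12\cdot\tfrac58\,(T_\beta-1).$$
The probability of moving to FSC state 1 therefore changes from $1/2$ to $7/12$. So the assumptions of [6] freeze the action update, as their theorem states, but they need not freeze the transition update (8).

## 6 Conclusions

We gave an elementary proof of the theorem of Pajarinen and Peltonen. In a finite Dec-POMDP with fully stochastic controllers, the average reward EM action update is stuck whenever some reachable closed irreducible set contains a rewarding state. The proof compares a sum of uncorrelated sampling errors with a normalizer that grows faster. It treats unichain, multichain, and periodic problems together and uses no limit theorem for Markov chains.
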